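\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\bfw{\mathbf{w}}
\def\bfW{\mathbf{W}}
\def\bfb{\mathbf{b}}
\def\bfy{\mathbf{y}}
\def\bfpi{\boldsymbol{\pi}}
\def\fw{\mathfrak{w}}
\def\lc{\underline{c}}
\def\uc{\overline{c}}
\def\lp{\underline{p}}
\def\up{\overline{p}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Pure Equilibria of Multiperiod Groundwater Markets\\ with a Hard Clearing Constraint: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{\ }p{350pt}}
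\hline\\[-.4em]
\textsc{Abstract}: & Cialenco and Ludkovski introduced a finite-horizon groundwater market with trading and banking. Their main theorem states that a backward recursion yields a pure sub-game perfect Nash equilibrium. We give a one-page proof under their definitions, in which market clearing is a hard constraint on every control. It needs only continuous payoffs, bounded data and enough water for minimum consumption, and it uses no fixed point theorem and no concavity. The constraint cannot be dropped. If agents maximize over unconstrained trades, as in the original proof, the recursion may have no pure solution, and smooth data do not ensure a solution that clears the market. For unconstrained trades and stronger assumptions, we obtain a history-dependent price-taking equilibrium that clears the market except possibly at the price floor.\\[.5em]
\textsc{Keywords}: & groundwater market, water banking, sub-game perfect Nash equilibrium, shared constraint, dynamic programming.\\[.5em]
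\textsc{MSC2020}: & 91A15, 91A10, 91B76\\[.5em]
\textsc{JEL}: & C62, C73, Q25\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This paper revisits the existence of equilibrium in the groundwater market of Cialenco and Ludkovski \cite{CL}. Finitely many farmers receive random pumping rights. Each year they decide how much water to consume, to trade and to bank, while a fictitious player sets the price. The main result, \cite[Theorem~2.6]{CL}, asserts that a backward recursion can be solved in pure strategies and that its solution is a sub-game perfect Nash equilibrium (NE). Its companion, \cite[Theorem~2.7]{CL}, asserts that for smooth data this solution clears the market.

The recursion is displayed in \cite{CL} without the range of its maximum, and that range decides whether the theorem holds. In \cite[Section~2]{CL}, market clearing is a hard constraint. It is part of the definition of a feasible control, and both the equilibrium and the best-response value are defined through feasible controls. The appendix of \cite{CL}, in contrast, lets each agent choose her trade without regard to clearing. We call the latter version the \emph{relaxed recursion}. We show that the theorem is true under the definitions of \cite{CL}, and false for the relaxed recursion.

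Our first contribution, Theorem~\ref{th:main}, proves both assertions under the hard constraint, provided the allocations cover total minimum consumption. The idea is to let trades and prices depend on the new allocations only, and not on banked water. One agent's banking then has no effect on another, and the game splits into single-agent storage problems. The argument in \cite{CL} uses Kakutani's theorem, Berge's theorem, measurable selection theorems, concavity of the value functions and, for clearing, supergradient estimates. Ours maximizes a continuous function on an interval.

Second, Theorem~\ref{th:relaxed} gives two deterministic counterexamples for the relaxed recursion. A reader who understands \cite[Theorem~2.6]{CL} in that sense should therefore take this paper as a disproof. Third, Theorem~\ref{th:taking} keeps the free choice of trades but has agents treat the price process as given. It requires a finite recharge chain, smooth concave data, strictly increasing utilities, allocations that cover each agent's own minimum, and a high price ceiling. Its equilibrium may depend on the history and may leave excess supply at the price floor. The proof of Theorem~\ref{th:main} is independent of these two complements.

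\subsection{Existing Literature on Equilibria with Trading and Banking}

The model and the recursion are from \cite{CL}, which contains the only earlier argument for the theorem that we know of. The closest precursor of our construction is the one-period result of \cite{CL25}, recalled in \cite{CL}, that every positive price supports a pure NE. Such multiplicity is familiar in games with a shared constraint \cite{Rosen,FK}. The observation that trades can sustain themselves because nobody can alter them alone is also old, the standard instance being the no-trade equilibrium of market games such as \cite{SS}. Our verification step is textbook dynamic programming \cite{BS}.

Agents who anticipate their effect on prices can have non-concave payoffs, and equilibria can then fail to exist. This goes back to Roberts and Sonnenschein \cite{RS}, and our examples adapt that mechanism to banking. Market power over storable permits is studied in \cite{LM}. For a related electricity storage game, \cite[Proposition~2]{EG} obtains a pure Markov equilibrium by taking concavity of the continuation values as a hypothesis. Theorem~\ref{th:taking} is an application of the auctioneer argument of Arrow and Debreu \cite{AD} on an event tree, in the spirit of Radner \cite{Radner}.

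\section{Model and Dynamic Equilibrium}

There are $J$ agents and dates $t=0,\ldots,T$, with trading at $t<T$. Uncertainty comes from an exogenous Markov process $R$ on a standard Borel space, which generates the filtration. Its state may include the recharge regime, the individual allocations and any profit shocks. Agent $j$ receives the allocation $\Theta_j(R(t))\in[0,\bar r]$, where $\Theta=(\Theta_1,\ldots,\Theta_J)$ is Borel. Her stock of rights is $W_j(t)$. For a stock vector $\bfw$ we write $\fw=\sum_j w_j$.

Agent $j$ chooses $\pi_j=(C_j,\psi_j)$, her consumption and her net sale. She banks $b_j=w_j-C_j-\psi_j$, so that
\[
\bfW(t+1)=\bfb(t)+\Theta(R(t+1)).
\]
The action set of \cite{CL}, intersected with its budget constraint, is
\begin{equation}\label{eq:A}
\cA_j(\bfw)=\{(C_j,\psi_j):\ \lc_j\le C_j\le\uc_j,\quad b_j\ge0,\quad C_j+b_j\le\fw\},
\end{equation}
where $0\le\lc_j\le\uc_j$. The last inequality is the \emph{purchase limit} $-\psi_j\le\sum_{i\ne j}w_i$. The \emph{clearing constraint} is
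\begin{equation}\label{eq:clear}
\Psi:=\sum_{j=1}^J\psi_j=0.
\end{equation}
Since $\sum_j(C_j+b_j)=\fw-\Psi$, the purchase limits follow from the other inequalities whenever $\Psi\ge0$.

At a price $p\in[\lp,\up]\subset(0,\infty)$, agent $j$ earns $L_j=G_j(t,C_j)+p\psi_j$ and has utility $U_j(L_j)$. We assume that $U_j:\bR\to\bR$ and $G_j(t,\cdot):\bR_+\to\bR$ are continuous. In \cite{CL} they are also increasing and concave. The data $G_j,\lc_j,\uc_j$ may depend on the date and, in a Borel way, on the current value $r$ of $R$, provided they are bounded for bounded consumption. We suppress this dependence.

We assume throughout that, for every $t<T$ and every $r$,
\begin{equation}\label{eq:F}
\sum_j\Theta_j(r)\ge\sum_j\lc_j .
\end{equation}
A \emph{state} at date $t<T$ is a pair $(\bfw,r)$ with $\bfw\in\bR_+^J$ and $\fw\ge\sum_j\lc_j$. Both conditions are implicit in \cite{CL}. No feasible action profile exists when $\fw<\sum_j\lc_j$, and without \eqref{eq:F} this would happen in the sub-game that starts with empty banks, $\bfw=\Theta(r)$.

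With discount rate $\delta\ge0$, the payoff of agent $j$ from $(t,\bfw,r)$ is
\[
A_j=\bE\Big[\sum_{s=t}^{T-1}e^{-\delta(s-t)}U_j(L_j(s))+e^{-\delta(T-t)}U_j\big(G_j(T,W_j(T)\wedge\uc_j)\big)\Big].
\]
The discounting and the terminal term follow the recursion of \cite{CL}. A constant $G_j(T,\cdot)$ covers the convention that leftover water is lost. The price-setter chooses $p$ to minimize $A_{J+1}=\bE\sum_{s=t}^{T-1}p(s)\Psi(s)^2$.

\subsection{Sub-game perfect equilibria}

A \emph{pure Markov profile} $(\bfpi^\circ,p^\circ)$ consists of Borel maps $\pi_j^\circ(t,\bfw,r)\in\cA_j(\bfw)$ and $p^\circ(t,\bfw,r)\in[\lp,\up]$. Against it, the feasible actions of agent $j$ are those that respect \eqref{eq:A} and \eqref{eq:clear}:
\[
\cF_j(t,\bfw,r)=\Big\{(C_j,\psi_j)\in\cA_j(\bfw):\ \psi_j+\sum_{i\ne j}\psi_i^\circ(t,\bfw,r)=0\Big\}.
\]

\begin{definition}[{\cite[Definition~2.4]{CL}}]\label{def:spe}
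A pure Markov profile satisfying \eqref{eq:clear} is a \emph{sub-game perfect NE} if, from every date and state, no agent $j$ can increase $A_j$ by an adapted control with values in $\cF_j$, and the price-setter cannot decrease $A_{J+1}$ by an adapted price process in $[\lp,\up]$.
\end{definition}

The recursion of \cite[Section~2.3]{CL} starts from $V_j(T,\bfw,r)=U_j(G_j(T,w_j\wedge\uc_j))$. For $t<T$, define the continuation value
\[
Z_j(t,\bfb,r)=e^{-\delta}\,\bE\big[V_j\big(t+1,\bfb+\Theta(R(t+1)),R(t+1)\big)\,\big|\,R(t)=r\big],
\]
and require that
\begin{align}
V_j(t,\bfw,r)&=\max_{(C_j,\psi_j)\in\cF_j(t,\bfw,r)}\Big\{U_j\big(G_j(t,C_j)+p^\circ\psi_j\big)+Z_j\big(t,(b_j,\bfb^\circ_{-j}),r\big)\Big\},\label{eq:dpp}\\
p^\circ(t,\bfw,r)&\in\argmin_{p\in[\lp,\up]}|\Psi|.\label{eq:dpp2}
\end{align}
A \emph{solution} is a pure Markov profile for which these relations hold at every date and state, with the maximum attained at $\pi_j^\circ$. In \eqref{eq:dpp2} one may hold the trades fixed or, as in the appendix of \cite{CL}, recompute them as best responses to $\bfpi^\circ_{-j}$ at the price $p$. Under the hard constraint the two agree, because $\cF_j$ determines $\psi_j$.

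\begin{theorem}\label{th:main}
Under the assumptions above, the recursion \eqref{eq:dpp}--\eqref{eq:dpp2} has a solution. Every solution clears the market and is a pure sub-game perfect NE in the sense of Definition~\ref{def:spe}.
\end{theorem}

\begin{remark}\label{rem:many}
The recursion does not single out a price. On the set $\{\bfw\ge\Theta(r)\}$, which contains every state reached after one step, the proof supports any Borel price $p(t,r)$ and any Borel trades $z_j(t,r)\le\Theta_j(r)-\lc_j$ with zero sum. We do not claim that these equilibria are Pareto optimal, or that they agree with the ones computed numerically in \cite{CL}.
\end{remark}

\subsection{Unconstrained trades}

The \emph{relaxed recursion} is \eqref{eq:dpp} with $\cA_j(\bfw)$ in place of $\cF_j$. The proof in \cite{CL} pairs it with the \emph{imbalance rule}, which selects a price and best responses to that price so as to minimize $|\Psi|$.

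\begin{theorem}\label{th:relaxed}
There are deterministic markets with two risk-neutral agents, and with profits that are concave and strictly increasing on $[0,\uc_j]$, with the following properties.
\begin{enumerate}[(a)]
\item In one such market, with $T=3$ and $[\lp,\up]=[4,5]$, the relaxed recursion has no pure solution, whatever Markov price policy is used.
\item For every range $[\lp,\up]\supseteq[19,334]$ there is such a market, with $T=2$ and $C^1$ profits with bounded derivatives, in which no solution of the relaxed recursion clears the market. Moreover, in any solution that follows the imbalance rule, the price-setter has a profitable deviation.
\end{enumerate}
\end{theorem}

Thus the relaxed forms of both theorems of \cite{CL} fail, and widening the price range does not repair the construction. The step that breaks in \cite[Appendix~A.1]{CL} is the claim that the continuation value is concave in an agent's own action. Her banking moves the next state, and with it the next price and the other agents' actions. Concavity does hold if those are frozen as stochastic processes, which leads to the following substitute.

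\begin{theorem}\label{th:taking}
Let $R$ be a finite chain, and let $\Theta_j\ge\lc_j$ for all $j$. Let $U_j$ and $G_j(t,\cdot)$ be concave and $C^1$, with $0<U_j'\le M_U$ and $0\le G_j'\le M_G$. If $\up$ is large enough, then from every initial state with all $w_j\ge\lc_j$ there are adapted processes $\pi_j(t)\in\cA_j(\bfW(t))$ and $p(t)\in[\lp,\up]$ such that:
\begin{enumerate}[(i)]
\item after any history of $R$ of positive probability, no player gains by deviating while the other players' processes are held fixed, the agents being restricted only by \eqref{eq:A};
\item $\Psi(t)\ge0$, with equality whenever $p(t)>\lp$.
\end{enumerate}
\end{theorem}

The exception at the floor is unavoidable. At date $T-1$ a positive price leads each agent to keep at most what she can consume at $T-1$ and $T$, so a larger total stock forces excess supply. All three theorems are proved in Appendix~\ref{sec:proofs}.

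\section{Synthetic Case Studies}\label{sec:cases}

We now specify the markets of Theorem~\ref{th:relaxed}. In both, $J=2$ and $U_j(\ell)=\ell$.

\medskip\noindent\textbf{Market A: banking as a public good.} Let $T=3$, $\Theta=0$, $[\lc_j,\uc_j]=[0,4]$, $[\lp,\up]=[4,5]$ and $\bfW(0)=(1,0)$. For a small $\varepsilon>0$, let $e^{-\delta}=\varepsilon$ and $G_j(t,c)=\varepsilon^{-t}(g_j(t,c)+\varepsilon c)$, where
\[
g_1(2,c)=3c,\qquad g_2(1,c)=6(c\wedge1),\qquad g_2(2,c)=c,
\]
and all other $g_j(t,\cdot)$ vanish. Banking by either agent loosens the future purchase limits of both. At date $0$, Agent~2 wants the total bank to be close to one, while Agent~1 wants to move it away from one.

\medskip\noindent\textbf{Market B: banking to lower the price.} Let $T=2$, $\delta=0$, $\Theta=(33,0)$, $[\lc_1,\uc_1]=[2,10]$, $[\lc_2,\uc_2]=[0,30]$ and $\bfW(0)=(2,1)$. Fix $0<\eta<\lp$, and let
\[
G_j(0,c)=G_j(2,c)=\eta c,\qquad G_1(1,c)=100c-c^3/3,\qquad G_2(1,c)=100c,
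\]
with $G_1(1,\cdot)$ held constant beyond $c=10$. Agent~2 is a large buyer at date $1$, and each unit she banks lowers the price she will pay. Her returns to banking are increasing, so her demand at date $0$ jumps over the level that would clear the market.

\section{Conclusion}

With clearing as a hard constraint, pure sub-game perfect equilibria exist for an elementary reason, but the equilibrium concept leaves the price undetermined. With unconstrained trades the price has to balance supply and demand, but pure Markov equilibria can fail to exist even for concave data. It remains to find useful conditions on the profit functions that restore existence in the second setting. Our results also leave open the existence of pure equilibria in the two-stage banking game that \cite{CL} solves numerically.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

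\emph{Trades and prices.} Let $D=\{(\bfw,r):\bfw\ge\Theta(r)\}$. Since $\bfb\ge0$, every transition ends in $D$. Take any Borel price $p^\circ(t,r)\in[\lp,\up]$. At a state $(\bfw,r)$, put $\bfy=\Theta(r)$ if the state lies in $D$, and $\bfy=\bfw$ otherwise. Define
\[
\psi_j^\circ=y_j-\lc_j-\frac1J\sum_i(y_i-\lc_i).
\]
These trades sum to zero. The sum on the right is nonnegative and $\bfw\ge\bfy$, so $w_j-\psi^\circ_j\ge\lc_j$. Hence $\cF_j$ consists of the pairs $(C_j,\psi_j^\circ)$ with $C_j$ in the nonempty interval
\[
I_j=\big[\,\lc_j,\ \uc_j\wedge(w_j-\psi_j^\circ)\,\big].
\]
The imbalance is zero at every price, so \eqref{eq:dpp2} holds. On $D$, the trades are bounded and do not depend on $\bfw$.

\smallskip
\emph{Consumption.} We solve \eqref{eq:dpp} backward in time, maintaining the following property:
\begin{equation}\label{eq:own}
\text{on $D$, $V_j(t,\cdot)$ is a bounded Borel function of $(w_j,r)$ alone, continuous in $w_j$.}
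\end{equation}
It holds at $T$. Suppose it holds at $t+1$. Then $Z_j(t,\cdot)$ is a bounded Borel function of $(b_j,r)$ alone, and it is continuous in $b_j$ by dominated convergence. So \eqref{eq:dpp} becomes
\[
V_j(t,\bfw,r)=\max_{c\in I_j}\Big\{U_j\big(G_j(t,c)+p^\circ\psi_j^\circ\big)+Z_j\big(t,w_j-\psi_j^\circ-c,r\big)\Big\}.
\]
This is the maximum of a continuous function on a compact interval. It does not involve the other agents' consumption, so taking each $C_j^\circ$ to be the smallest maximizer solves all $J$ problems at once.

For regularity, parametrize $I_j$ affinely and increasingly by $\theta\in[0,1]$. The objective is continuous in $\theta$ and Borel in the state. Its maximum $M_a$ over $\theta\in[0,a]$ is a supremum over rationals, hence Borel. The smallest maximizing $\theta$ is at most $a$ exactly when $M_a=M_1$. Thus $V_j=M_1$ and $C_j^\circ$ are Borel. On $D$ the objective is bounded, depends only on $(\theta,w_j,r)$, and is jointly continuous in $(\theta,w_j)$. Uniform continuity on compact sets then gives \eqref{eq:own} at $t$. This constructs a solution.

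\smallskip
\emph{Verification.} Now take any solution. It clears the market because $\pi_j^\circ\in\cF_j$. The price-setter's cost is therefore zero, the least possible. If agent $j$ uses any adapted control with values in $\cF_j$, then \eqref{eq:dpp} and the Markov property give
\[
\bE\,V_j(s,\bfW(s),R(s))\ \ge\ \bE\,U_j(L_j(s))+e^{-\delta}\,\bE\,V_j(s+1,\bfW(s+1),R(s+1)),
\]
with equality for $\pi_j^\circ$. All terms are finite, since the total stock never exceeds $\fw+TJ\bar r$. Multiply by $e^{-\delta(s-t)}$ and sum over $s=t,\ldots,T-1$. We obtain $V_j(t,\bfw,r)\ge A_j$, with equality for $\pi_j^\circ$. \qed

\subsection{Proof of Theorem~\ref{th:relaxed}}

We describe actions by $(C_j,b_j)$ and omit $r$.

\smallskip
\emph{(a)} Suppose that Market~A has a solution for some price policy, and put $v_j(t,\cdot)=\varepsilon^tV_j(t,\cdot)$. By the purchase limits, the total stock at date $t$ is at most $2^t$. All error terms below are uniform over such states, over actions and over price policies. In particular, $\varepsilon^tL_j=g_j(t,C_j)+O(\varepsilon)$ for $t=1,2$, and $v_j(3,\cdot)=O(\varepsilon)$.

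At date $2$ each agent can consume up to $\fw\le4$. Hence $v_1(2,\bfw)=3\fw+O(\varepsilon)$ and $v_2(2,\bfw)=\fw+O(\varepsilon)$.

At date $1$, let the total stock be $s\le2$. Up to $O(\varepsilon)$, the two agents maximize
\[
3(b_1+b_2)\qquad\text{and}\qquad 6(C_2\wedge1)+b_1+b_2,
\]
subject to $C_j+b_j\le s$. So $b_1=s+O(\varepsilon)$. With $u=C_2\wedge1$, Agent~2 maximizes $5u+(u+b_2)$. She can attain the bounds $u\le s\wedge1$ and $u+b_2\le s$ together, so $u=s\wedge1+O(\varepsilon)$ and $b_2=(s-1)^++O(\varepsilon)$. Therefore $v_j(1,\bfw)=f_j(s)+O(\varepsilon)$, where
\[
f_1(s)=3s+3(s-1)^+,\qquad f_2(s)=7s-5(s-1)^+.
\]

At date $0$, let $p\in[4,5]$ be the price and $s=b_1+b_2$, with $b_j\in[0,1]$. Apart from terms she does not control, agent $j$ maximizes $f_j(s)-ps-pC_j+O(\varepsilon)$. The function $f_2(s)-ps$ has slope at least $2$ for $s<1$ and at most $-2$ for $s>1$. By switching to $(0,1-b_1)$, Agent~2 thus gains at least $2|s-1|-O(\varepsilon)$. It follows that $s=1+O(\varepsilon)$.

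The function $f_1(s)-ps$ has slope in $[-2,-1]$ for $s<1$ and in $[1,2]$ for $s>1$. Agent~1 can set $C_1=0$ and move $b_1$ by $1/2$ in at least one direction within $[0,1]$. She gains at least $1/2-O(\varepsilon)$, a contradiction for small $\varepsilon$.

\smallskip
\emph{(b)} In Market~B, take a solution that either clears the market or follows the imbalance rule. Let $b_1,b_2\in[0,3]$ be the amounts banked at date $0$, and put $x=3+b_1+b_2\in[3,9]$. The stocks at date $1$ are $(33+b_1,b_2)$, with total $30+x$.

At date $1$ nobody banks, because $\eta<p$. The purchase limits are slack, so $C_j$ maximizes $G_j(1,c)-pc$ over $[\lc_j,\uc_j]$. Clearing requires $C_1+C_2=30+x$. This gives $C_1\ge x>\lc_1$, and hence $p\le100-C_1^2<100$. It follows that
\[
C_2=30,\qquad C_1=x,\qquad p=100-x^2.
\]
Conversely, this price lies in $[19,91]$ and clears the market. Under either hypothesis it is therefore the price at date $1$. Agent~2 buys $30-b_2$, so up to additive constants the continuation values at date $0$ are
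\[
Z_1=100x-x^3/3+(100-x^2)(30-b_2),\qquad Z_2=-(100-x^2)(30-b_2).
\]
On $[0,3]^2$,
\[
\frac{\partial Z_1}{\partial b_1}=100-x^2-2x(30-b_2)\le91-162<0,\qquad
\frac{\partial^2Z_2}{\partial b_2^2}=2(30-b_2)-4x\ge54-36>0.
\]

At date $0$, whatever the price, $\eta<p$ gives $(C_1,C_2)=(2,0)$. The first inequality gives $b_1=0$, and strict convexity gives $b_2\in\{0,3\}$. Thus $\Psi=1-b_2\in\{1,-2\}$, and the market does not clear.

Finally, $Z_2(0,3)-Z_2(0,0)=91\cdot30-64\cdot27=3\cdot334$, where the arguments are $(b_1,b_2)$. The smaller imbalance $|\Psi|=1$ is therefore attainable exactly when $p\ge334$, and the imbalance rule selects such a price. By quoting $\lp$ at date $0$ instead, against the same strategies of the agents, the price-setter strictly lowers $A_{J+1}$. \qed

\subsection{Proof of Theorem~\ref{th:taking}}

We use the classical existence theorem for concave games \cite[Theorem~1]{Rosen}. It states that a finite-player game has a pure NE if the strategy sets are nonempty compact convex subsets of Euclidean spaces, and each payoff is continuous in the profile and concave in the player's own strategy.

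Let $\bar G$ bound all profits from above on the consumption ranges, and put
\[
m=\min_jU_j'(\bar G)>0,\qquad P_t=(2M_U/m)^{T-t}(M_G\vee\lp),\qquad H=\fw+TJ\bar r.
\]
Assume that $\up\ge P_0$. Consider the following auxiliary game on the finite tree of histories of $R$ with positive probability. Agent $j$ picks $(C_j,b_j)\in[\lc_j,\uc_j]\times[0,2TH]$ at every node with $t<T$, and maximizes $A_j$. Her stocks and her trades $\psi_j=W_j-C_j-b_j$ are affine in these choices, so $A_j$ is concave in them. An auctioneer picks $p(t)\in[\lp,P_t]$ at every such node, and minimizes $\bE\sum_tp(t)\Psi(t)$. This game has a pure NE. In it, $p(t)=\lp$ wherever $\Psi(t)>0$, and $p(t)=P_t$ wherever $\Psi(t)<0$.

Suppose that $\Psi(t)<0$ at some node. Some agent then has $\psi_j<0$, so $C_j+b_j>W_j\ge\lc_j$ and $L_j<\bar G$. If $C_j>\lc_j$, she gains by reducing $C_j$, because $P_t>M_G$. Otherwise $b_j>0$. Reducing $b_j$ at this node alone raises her current utility at rate at least $mP_t$. It lowers her utility at the next date at rate at most $M_UP_{t+1}=mP_t/2$, also when $t+1=T$, and it changes nothing else. Both cases contradict optimality, which proves (ii).

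Since $\Psi\ge0$, the purchase limits hold and the total stock never exceeds $H$. Any deviation of agent $j$ that respects \eqref{eq:A} satisfies $W_j(0)\le H$, $b_j(t)\le W_j(t)+H$ and $W_j(t+1)\le b_j(t)+H$. Hence $b_j(t)\le2(t+1)H\le2TH$, so the deviation is available in the auxiliary game and cannot be profitable. Every node has positive probability, so the same is true of deviations that start at a later node. Finally, (ii) gives $p(t)\Psi(t)^2=\lp\,\Psi(t)^2$ at every node, so the price-setter cannot lower $A_{J+1}$. This proves (i). \qed

\end{document}
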